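# Fingerprinting Codes with Short Keys and the Price of Privacy for Compressible Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much secret randomness a fingerprinting code needs against computationally unbounded pirates. Tardos' code for $n$ users has length $\tilde O(n^2)$ and uses about $n^3$ secret bits. We construct an error-robust code of the same length whose entire key has $\tilde O(n^2)$ bits, about as many as one codeword. For longer codes, of length $d\le 2^n$, the optimal key has $\tilde\Theta(n^2/\log d)$ bits.

Through the connection with differential privacy found by Bun, Ullman, and Vadhan (STOC'14), we also settle the sample complexity of privately answering a family $\mathcal Q$ of counting queries on a database that is promised to be one of $2^r$ known candidates. For $\log|\mathcal Q|\le r\le|\mathcal Q|$ and error $\pm\alpha$, it is
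$$\tilde\Theta\left(\frac{\sqrt{r\log|\mathcal Q|}}{\alpha}\right)$$
in the worst case. The upper bound improves on the median mechanism by a factor of about $\sqrt{\log|\mathcal Q|}$.

## 1 Introduction

Suppose a distributor gives each of $n$ users a codeword in $\{0,1\}^d$. A coalition of pirates combines its codewords into a new word, subject to the *marking assumption*: wherever all of its codewords agree, the new word must agree with them. A *fingerprinting code* lets the distributor identify a pirate from this word. Boneh and Shaw [BS98] introduced these codes, and Tardos [Tar08] showed that their optimal length is $\tilde\Theta(n^2)$. Bun, Ullman, and Vadhan [BUV14] viewed the codebook as a database and deduced that privately estimating the means of $d$ attributes requires $\tilde\Omega(\sqrt d)$ records.

No deterministic code is secure [BS98], so the distributor must keep a secret key. In Tardos' code the key is essentially the whole codebook, which has about $n^3$ bits of entropy. In the Boneh–Shaw code it is a permutation of more than $n^3$ columns. A pseudorandom generator shortens the key only against efficient pirates. Limited independence across users does not help, since the pirates may hold all but one of the rows. How long does the key have to be?

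There is a reason to expect the answer $n^3$. Every codeword has $n^2$ bits, and each must still look random to pirates who have seen all the others. Nevertheless, the randomness of roughly one codeword suffices for the whole codebook.

**Theorem 1.1 (Informal).** *There is an $n$-user fingerprinting code of optimal length, robust to a constant fraction of errors, with a key of $\tilde O(n^2)$ bits. No robust code, of any length, improves this key length by more than a factor $O(\log n)$.*

For every constant $\epsilon>0$, we also obtain a key of $n^{2+\epsilon}$ bits with generation and tracing performed by polynomial-size circuits.

If robustness is not required, longer codewords allow shorter keys.

**Theorem 1.2 (Informal).** *For $\tilde\Theta(n^2)\le d\le 2^n$, the shortest key of an $n$-user fingerprinting code of length $d$ has $\tilde\Theta(n^2/\log d)$ bits.*

Key length has a direct meaning for privacy. A code with an $r$-bit key gives a hard distribution supported on only $2^r$ databases. Suppose, then, that an algorithm must be private everywhere but accurate only on a known set of $2^r$ databases. The exponential mechanism [MT07] needs $O(r/\alpha)$ records, and the median mechanism [RR10, GRU12] needs $\tilde O(\sqrt r\log|\mathcal Q|/\alpha)$. Counting the databases in the construction of [BUV14] gives a lower bound of about $r^{1/3}\log^{2/3}|\mathcal Q|$ for constant $\alpha$. We improve both sides.

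**Theorem 1.3 (Informal).** *Let $\log|\mathcal Q|\le r\le|\mathcal Q|$. With $\tilde O(\sqrt{r\log|\mathcal Q|}/\alpha)$ records, any family $\mathcal Q$ of counting queries can be answered with approximate differential privacy and error $\pm\alpha$ on any given set of $2^r$ databases. This is optimal, even for one-way marginals.*

For example, when $\log|\mathcal Q|=\sqrt r$ and $\alpha$ is constant, the earlier bounds are $r^{2/3}$ and $r$, and the answer is $r^{3/4}$. The algorithm only needs the true answers to be *close* to one of $2^r$ candidates. Without any promise, it therefore recovers the sample complexity of private multiplicative weights [HR10] up to lower-order logarithmic factors.

In these statements the error probabilities are inverse polynomial, and the tildes hide factors polylogarithmic in $n$, $r$, and $1/\alpha$. Our codes are non-uniform, and our private algorithm is not computationally efficient.

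### 1.1 Our Techniques

**Publishing Most of Each Codeword.** In a Tardos-type code, the rows are independent given some secret column biases. We find a function of a row that does not use the biases, has nearly uniform output, and captures all but $\tilde O(\sqrt d)$ bits of the row's entropy. Publishing its values does not help pirates escape, because they could have computed those values from their own rows. We can therefore reverse the order: fix the values in public, and then complete them to rows using $\tilde O(\sqrt d)$ secret bits each. To protect innocent users, each user's value is chosen secretly from a public table. The key has $\tilde O(d+n\sqrt d)=\tilde O(n^2)$ bits.

**Paying Only for Information.** Given a prior on databases, our private algorithm repeatedly flips a coin whose bias is proportional to $e^{\lambda q(D)}$, for some query $q$. Only heads cost privacy. It chooses coins that reveal a lot of information relative to their cost, so the entropy of the prior bounds the total cost. When no such coin exists, the posterior satisfies a restricted log-Sobolev inequality. Herbst's argument then shows that the posterior mean answers every query accurately. Pirates who run this algorithm break any code whose key is too short.

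**Composition under the Marking Assumption.** We combine $g$ robust codes, one for each of $g$ groups of users, by creating a column for every $g$-tuple of columns. Every feasible word contains a large monochromatic box, and some side of any such box can be traced within its group.

### 1.2 Other Related Work

Barg, Blakley, and Kabatiansky [BBK03] treat fingerprinting codes as families indexed by a secret key. The closest work we know is by Nuida et al. [NHWI06], who reduce the memory needed for Tardos' *biases* by using finitely supported distributions. The entries of their codebook are still drawn independently. We know of no earlier code secure against all coalitions with a key of $o(n^3)$ bits.

Deriving limits on codes from private algorithms follows [BUV14, Appendix A], where the idea is credited to Adam Smith. Błasiok et al. [BBNS19] bound sample complexity using covering numbers of the data universe, and Nikolov, Tang, and Ullman [NTU26] combine small covers of the possible answers with the median mechanism. Our privacy analysis is a variant of the target-charging technique of Cohen and Lyu [CL23].

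Our base code is a variant of the codes in [Tar08, BUV14, SU15]. Splitting a sample into uniform and determined parts is a standard tool of information theory [SW73, Arı10, HY13, YAG14]. The polarization rate in Lemma 6.3 and its potential-function proof are due, for channels, to Guruswami, Riazanov, and Ye [GRY20]. We include a proof of the version we need. The public table is analyzed as in Newman's theorem [New91].

## 2 Preliminaries

We write $\log$ for the base-2 logarithm. Entropy $H$, mutual information $I$, and divergence $\mathrm{KL}$ are in nats. For standard concentration inequalities see [BLM13].

### 2.1 Differential Privacy and Counting Queries

Let $\mathcal X$ be finite. Databases in $\mathcal X^n$ are *adjacent* if they differ in one row. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

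A *counting query* is a map $q:\mathcal X\to\{0,1\}$, and $q(D)$ is its average over the rows. The *one-way marginals* on $\{0,1\}^d$ are the $d$ coordinate functions. An answer vector is *$(\alpha,\beta)$-accurate* if it is within $\alpha$ of $q(D)$ for all but a $\beta$ fraction of $q\in\mathcal Q$. An algorithm is *$\alpha$-accurate on $\mathcal H\subseteq\mathcal X^n$* if, for each $D\in\mathcal H$, its output is $(\alpha,0)$-accurate with probability at least $2/3$.

### 2.2 Fingerprinting Codes and Their Keys

For $C\in\{0,1\}^{n\times d}$ and $S\subseteq[n]$, let $C_S$ consist of the rows in $S$. A column is *marked* if it is constant. Let $F_\beta(C_S)$ be the set of words $c'$ such that, at all but at most $\beta d$ positions, $c'$ agrees with some row of $C_S$. Note that $F_\beta(C_S)\subseteq F_\beta(C)$.

**Definition 2.1.** An *$(n,d)$-fingerprinting code with an $r$-bit key* consists of two deterministic maps that share a uniformly random key in $\{0,1\}^r$. The map $\mathit{Gen}$ outputs a codebook $C\in\{0,1\}^{n\times d}$, and $\mathit{Trace}$ maps words to $[n]\cup\{\bot\}$. The code is *$\beta$-robust with security $\xi$* if, for every $S\subseteq[n]$ and every randomized function $c'$ of $C_S$:

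1. (Completeness) $\Pr[c'\in F_\beta(C_S)\text{ and }\mathit{Trace}(c')=\bot]\le\xi$.
2. (Soundness) $\Pr[\mathit{Trace}(c')\in[n]\setminus S]\le\xi$.

An *ordinary* code is one with $\beta=0$.

This is the definition in [BUV14] with the shared randomness made explicit. The pirates know both maps and have unlimited computing power. Section 6 proves the following theorem.

**Theorem 2.2.** *For $n\ge2$ and $0<\xi\le1/2$, there is a $1/5$-robust $(n,d)$-fingerprinting code with security $\xi$, length $d=O(n^2\log(n/\xi))$, and a key of $O(d\log n)$ bits. With probability at least $1-\xi$, its codebook has at least $4d/5$ marked columns.*

*For all constants $a,\epsilon>0$ and $\xi\ge n^{-a}$, the same holds with a key of $O(n^{2+\epsilon})$ bits and with $\mathit{Gen}$ and $\mathit{Trace}$ computed by circuits of size $\mathrm{poly}(n)$.*

## 3 Lower Bounds on Key Length via Differential Privacy

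In this section we give a private algorithm whose cost depends on the entropy of a prior. We then derive the upper bound in Theorem 1.3 and the lower bounds in Theorems 1.1 and 1.2.

### 3.1 An Algorithm for a Known Prior

**Theorem 3.1.** *Let $\alpha\in(0,1]$, $\beta\in[0,1]$, $r>0$, and $k=\ln(20\min\{|\mathcal Q|,1/\beta\})$. Let $D\sim\mu$ be a random database in $\mathcal X^n$, and let the label $W$ be a function of $D$ with $H(W)\le r$. Suppose that databases with the same label differ by at most $\gamma=\alpha/(4\ln(ek))$ on every query. Then there is an algorithm $\mathcal A$ such that:*

1. *For $D\sim\mu$, the output $\mathcal A(D)$ is $(\alpha,\beta)$-accurate with probability at least $7/10$.*
2. *For all adjacent $D,D'\in\mathcal X^n$ and all $1\le s\le\alpha n/(40k)$,*
$$\mathbb E_{y\sim\mathcal A(D)}\left[\left(\frac{\Pr[\mathcal A(D)=y]}{\Pr[\mathcal A(D')=y]}\right)^{s}\right]\le e^{s^2\rho},\qquad\text{where }\rho=\frac{16(160rk+4k^2)}{\alpha^2n^2}.$$

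Set
$$\Lambda=\frac{2k}\alpha,\qquad \kappa=\frac{\alpha^2}{16k},\qquad B=\frac{10r}\kappa,\qquad t_{\max}=\left\lceil \frac{2Be^{2\Lambda}}{\alpha^2}\right\rceil .$$
The *test* $(q,\lambda)$ returns $1$ with probability $\frac12e^{\lambda q(D)-|\lambda|}$ and returns $0$ otherwise. If $D\sim\nu$, the posterior after a $1$ is the tilted distribution $\nu_\lambda\propto e^{\lambda q}\nu$. Call the test *useful for $\nu$* if $\alpha\le|\lambda|\le\Lambda$ and
$$\mathrm{KL}(\nu_\lambda^W\,\|\,\nu^W)\ge\kappa\lambda^2,$$
where the superscript denotes the distribution of the label.

> **The algorithm $\mathcal A(D)$.** Start with $\nu=\mu$ and $\mathrm{cost}=0$. Repeat the following while a useful test exists, $\mathrm{cost}\le B$, and fewer than $t_{\max}$ tests have been run:
>
> - Choose a useful test $(q,\lambda)$ by a fixed rule, and run it on $D$.
> - If it returns $1$, add $\lambda^2$ to the cost.
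> - Update $\nu$ by Bayes' rule.
>
> Output $(\mathbb E_\nu\, q)_{q\in\mathcal Q}$.

The analysis uses two lemmas. The first is Herbst's argument, with an extra term for the variation within a label.

**Lemma 3.2.** *If no test is useful for $\nu$, then $\Pr_{D\sim\nu}[|q(D)-\mathbb E_\nu q|>\alpha]\le2e^{-k}$ for every $q\in\mathcal Q$.*

*Proof.* Let $\psi(\lambda)=\ln\mathbb E_\nu e^{\lambda(q-\mathbb E_\nu q)}$ for $\lambda>0$. Then
$$\mathrm{KL}(\nu_\lambda\|\nu)=\lambda\psi'(\lambda)-\psi(\lambda)=\lambda^2\,(\psi(\lambda)/\lambda)'.$$
By the chain rule, this divergence equals $\mathrm{KL}(\nu^W_\lambda\|\nu^W)$ plus an average of divergences within labels.

Within a label, $q$ ranges over an interval of length $\gamma$. The density ratio is therefore at most $e^{\lambda\gamma}$, so the divergence is at most $\lambda\gamma$. The divergence also equals $\int_0^\lambda u\,\mathrm{Var}_u(q)\,du\le\lambda^2\gamma^2$, where $\mathrm{Var}_u$ is the variance under the tilt by $u$.

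Hoeffding's lemma gives $\psi(\alpha)/\alpha\le\alpha/8$. Integrating from $\alpha$ to $\Lambda$, and using $\gamma\Lambda\le k$, we get
$$\frac{\psi(\Lambda)}\Lambda\le\frac\alpha8+\kappa\Lambda+\int_0^\Lambda\min\{\gamma^2,\gamma/\lambda\}\,d\lambda\le\frac\alpha8+\frac\alpha8+\gamma\ln(ek)=\frac\alpha2 .$$
Hence the upper tail has probability at most $e^{\psi(\Lambda)-\Lambda\alpha}\le e^{-k}$. Negative $\lambda$ gives the lower tail. ∎

The second lemma says that privacy loss can be charged to the outcome $1$ alone.

**Lemma 3.3.** *Let $p,p'\in(0,1/2]$ satisfy $|\ln(p/p')|\le u$. Let $s\ge1$, and suppose $y=su\le1/20$. Then*
$$p\left(\frac p{p'}\right)^se^{-16y^2}+(1-p)\left(\frac{1-p}{1-p'}\right)^s\le1.$$

*Proof.* We use $e^x\le1+x+x^2$ for $|x|\le1$. Let $v=\ln(p/p')$. Since $|sv-16y^2|\le2y$, the first term is at most $p(1+sv-12y^2)$.

Let $z=(p'-p)/(1-p')$. We have $p'-p\le p(-v+u^2)$ and $|z|\le2.2\,pu$, so $z^2\le3pu^2$. Also $(1-p)z=(p'-p)+(1-p')z^2$. The second term is therefore
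$$(1-p)(1+z)^s\le(1-p)(1+sz+s^2z^2)\le1-p+s(p'-p)+2s^2z^2\le1-p+p(-sv+7y^2).$$
The two bounds sum to at most $1$. ∎

*Proof of Theorem 3.1.* Let $D\sim\mu$. At every step, $\nu$ is the true posterior given the earlier outcomes. The outcome $b$ of a useful test satisfies
$$I_\nu(W;b)\ge\Pr_\nu[b=1]\cdot\mathrm{KL}(\nu^W_\lambda\|\nu^W)\ge\kappa\,\mathbb E_\nu[\lambda^2b].$$
Summing by the chain rule gives $\kappa\,\mathbb E[\mathrm{cost}]\le H(W)\le r$, so $\mathbb E[\mathrm{cost}]\le B/10$. Each test adds at least $\alpha^2e^{-2\Lambda}/2$ to the cost in expectation, so the expected number of tests is at most $t_{\max}/10$.

By Markov's inequality, with probability at least $8/10$ the algorithm stops because no test is useful. Condition on such a transcript and apply Lemma 3.2. If $|\mathcal Q|\le1/\beta$, take a union bound over the queries. Otherwise, apply Markov's inequality to the fraction of inaccurate answers. In either case accuracy fails with probability at most $1/10$. This proves item 1.

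For item 2, let $L_t$ be the likelihood ratio of the first $t$ outcomes under $D$ and $D'$. Earlier outcomes determine both the next test and the decision to stop. Lemma 3.3, with $u=|\lambda|/n$, shows that
$$L_t^s\exp(-16s^2\,\mathrm{cost}_t/n^2)$$
is a supermartingale under $D$. The final cost is always at most $B+\Lambda^2=(160rk+4k^2)/\alpha^2$. This proves the bound for the transcript. The data processing inequality gives it for the output. ∎

### 3.2 Answering Queries under a Promise

**Theorem 3.4.** *Let $\alpha,\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $r\ge1$, and $k=\ln(20|\mathcal Q|)$. Suppose $\mathcal H\subseteq\mathcal X^n$ can be partitioned into at most $2^r$ classes, on each of which every query varies by at most $\alpha/(8\ln(ek))$. This holds in particular if $|\mathcal H|\le2^r$. Then some $(\varepsilon,\delta)$-differentially private algorithm is $\alpha$-accurate on $\mathcal H$, provided that*
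$$n\ge c\cdot\frac{\sqrt{rk\ln(1/\delta)}+k\ln(1/\delta)}{\alpha\varepsilon}$$
*for a sufficiently large absolute constant $c$.*

*Proof.* Fix a prior on $\mathcal H$. Apply Theorem 3.1 with accuracy $\alpha/2$ and $\beta=0$, labeling each database by its class. Let $s=2\ln(1/\delta)/\varepsilon$. The bound on $n$ ensures that $s$ is in the allowed range and that $s\rho\le\varepsilon/2$. By Markov's inequality, the likelihood ratio exceeds $e^\varepsilon$ with probability at most $e^{s^2\rho-s\varepsilon}\le\delta$. So the algorithm is $(\varepsilon,\delta)$-differentially private.

Round its answers to multiples of $\alpha$, which adds at most $\alpha/2$ to the error. The private algorithms with this finite range form a compact convex set. For every prior on $\mathcal H$, one of them succeeds with probability at least $7/10$. By the minimax theorem, one of them does so on every $D\in\mathcal H$. ∎

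**Remark 3.5.** Every database is approximated to within $\gamma$ on $\mathcal Q$ by one with $O(k/\gamma^2)$ rows [BLR08]. So we may always take $\mathcal H=\mathcal X^n$ and $r=O(k\log|\mathcal X|\log^2(ek)/\alpha^2)$. The first term in Theorem 3.4 is then the bound of [HR10] times $O(\log k)$.

### 3.3 The Lower Bound on Key Length

**Theorem 3.6.** *Let $n\ge2$ and $\xi\le n^{-3}$. The codebook of any $\beta$-robust $(n,d)$-fingerprinting code with security $\xi$ satisfies*
$$H(C)=\Omega\left(\frac{n^2\log(1/\xi)}{\min\{n,k\}}\right),\qquad\text{where }k=\ln(20\min\{d,1/\beta\}).$$
*The same bound therefore holds for the key length.*

*Proof.* First suppose $k>n/120$. Applying security to the coalition $\{i\}$ shows that the $i$th row $c_i$ traces to $i$ except with probability $2\xi$. By soundness, the other users together can guess $c_i$ with probability at most $3\xi$. Hence
$$H(C)\ge\sum_iH(c_i\mid C_{[n]\setminus\{i\}})\ge n\ln(1/(3\xi))=\Omega(n\log(1/\xi)).$$

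Now suppose $k\le n/120$. Apply Theorem 3.1 to the one-way marginals, with $D=W=C$, $r=H(C)$, and $\alpha=1/3$. Let the full coalition run $\mathcal A(C)$ and round the answers to bits. The result lies in $F_\beta(C)$ with probability at least $7/10$. So some user $i$ is accused with probability at least $1/(2n)$.

The coalition $[n]\setminus\{i\}$ can run the same attack with row $i$ replaced by zeros. User $i$ is then accused with probability at most $\xi$. Cauchy–Schwarz, over the key and the output, together with item 2 for $s=1$ gives
$$\frac1{4n^2}\le\xi e^\rho\le\xi\exp\left(\frac{23040\,rk}{n^2}+0.04\right).$$
Thus $r\ge n^2\ln(1/(5n^2\xi))/(23040k)$. Since $n\ge120$ and $\xi\le n^{-3}$, we have $1/(5n^2\xi)\ge\xi^{-1/6}$. ∎

Theorems 2.2 and 3.6 together establish Theorem 1.1.

## 4 A Composition Theorem for Fingerprinting Codes

Dividing $n$ users into $g$ groups with independent codes reduces the total key length to about $g(n/g)^2=n^2/g$. The difficulty is to trace a coalition that spans several groups. The composition theorem of [BUV14] does this when the pirates must give numerically accurate answers. We need a version that uses only the marking assumption.

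**Theorem 4.1.** *Suppose there is a $1/5$-robust $(m,d_0)$-fingerprinting code with security $\xi$ and an $r$-bit key, whose codebook has at least $4d_0/5$ marked columns with probability at least $1-\xi$. Then for every $g\ge1$ there is an ordinary $(gm,(2d_0)^g)$-fingerprinting code with security $2g\xi$ and a $gr$-bit key.*

*Proof.* A *literal* is a pair $\ell=(j,b)\in[d_0]\times\{0,1\}$, viewed as the predicate $\ell(x)=\mathbf 1[x_j=b]$. A set of literals is *large* if it has at least $4d_0/5$ elements, all at distinct positions.

> **$\mathit{Gen}$.** Generate independent codebooks $C^1,\dots,C^g$. Index the new columns by tuples $(\ell_1,\dots,\ell_g)$ of literals. In such a column, the user with row $x$ of $C^a$ receives $\ell_a(x)$.
>
> **$\mathit{Trace}(f)$.** Find the lexicographically first large sets $A_1,\dots,A_g$ such that $f=1$ throughout $A_1\times\dots\times A_g$. If there are none, output $\bot$. Let $w_a\in\{0,1\}^{d_0}$ satisfy the literals of $A_a$ and be zero elsewhere. Trace each $w_a$ in the code of group $a$. Output the first accusation, or $\bot$ if there is none.

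The words $w_a$ depend only on $f$. Because the groups are independent, $w_a$ is a randomized function of the coalition's rows in $C^a$. The security of the $a$th code therefore applies to it. In particular, an innocent user is accused with probability at most $g\xi$.

For completeness, suppose $f$ is feasible. Let $M_a$ be the set of literals that hold on every row of $C^a$. Except with probability $g\xi$, every $M_a$ is large. The columns in $M_1\times\dots\times M_g$ are all ones, so $f=1$ there, and the tracer finds some sets $A_1,\dots,A_g$.

Suppose every $A_a$ contained a literal that fails on all rows of $C^a$. Those literals would index an all-zero column on which $f=1$, contradicting feasibility. So for some $a$, every literal of $A_a$ holds on some row of $C^a$, and hence $w_a\in F_{1/5}(C^a)$. The probability that some group has $w_a\in F_{1/5}(C^a)$ but makes no accusation is at most $g\xi$. ∎

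## 5 Applications of the Composition Theorem

We now combine Theorems 2.2 and 4.1 to complete the proofs of Theorems 1.2 and 1.3.

### 5.1 The Tradeoff between Key Length and Code Length

**Theorem 5.1.** *There is a constant $c_1$ such that the following holds. Let $n\ge2$, $\xi\le n^{-3}$, $L=\log(1/\xi)$, and $d\ge c_1n^2L$. The minimum key length $r^*$ of an ordinary $(n,d)$-fingerprinting code with security $\xi$ satisfies*
$$\Omega\left(\frac{n^2L}{\min\{n,\log d\}}\right)\le r^*\le O\left(\frac{n^2L}{\min\{n,\log d\}}\cdot\log n\cdot\log(nL)\right).$$

*Proof.* The lower bound is Theorem 3.6. For the upper bound, let
$$g=\min\left\{n,\left\lfloor\frac{\log d}{\log(c_1n^2L)}\right\rfloor\right\},\qquad m=\max\{2,\lceil n/g\rceil\}\le 2n/g.$$
Take the code of Theorem 2.2 for $m$ users and security $\xi/(4g)$. Its length $d_0=O(m^2L)$ satisfies $2d_0\le c_1n^2L$ if $c_1$ is large enough. Theorem 4.1 gives a code with at least $n$ users, length at most $d$, security $\xi/2$, and key length
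$$O(gm^2L\log n)=O(n^2L\log n/g).$$
Pad it to length $d$ with columns that the tracer ignores. Discard the surplus users and replace accusations of them by $\bot$. This at most doubles the error probability. ∎

### 5.2 Lower Bounds for Compressible Databases

**Theorem 5.2.** *There is a constant $c_2>0$ such that the following holds for all sufficiently large $r$. Let $\log d\le r\le d$, $\alpha\le1/3$, and*
$$3\le n\le\frac{c_2\sqrt{r\log d}}{\alpha\log^3r}.$$
*Then there is a set $\mathcal H\subseteq(\{0,1\}^d)^n$ of at most $2^r$ databases on which no $(1,1/(10n))$-differentially private algorithm is $\alpha$-accurate for the one-way marginals.*

*Proof.* Let $m=\max\{3,\lceil3\alpha n\rceil\}$. Then $m\le n$, and for large $r$,
$$m\le\frac{4c_2\sqrt{r\log d}}{\log^3r}\le\frac{4c_2r}{\log^3r}.$$
Apply Theorem 5.1 with $m$ users and $\xi=m^{-3}$. For small $c_2$ its length condition holds, because $r/\log r\le d/\log d$. The key length is $O((m+m^2/\log d)\log^3r)\le r$. Let $\mathcal H$ consist of the possible codebooks, each padded with $n-m$ zero rows.

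Given an $\alpha$-accurate algorithm, multiply its answers by $n/m$ and round them to bits. The scaled error is at most $1/3$, so this word is feasible with probability at least $2/3$. Some user $i$ is then accused with probability at least $(2/3-m^{-3})/m$.

If row $i$ is replaced by zeros, soundness bounds the probability of accusing $i$ by $m^{-3}$. Privacy would imply
$$\frac{2/3-m^{-3}}m\le\frac e{m^3}+\frac1{10m},$$
which is false for $m\ge3$. ∎

## 6 Constructing Fingerprinting Codes with Short Keys

In this section we prove Theorem 2.2. Section 6.1 gives a robust code with a long key. Section 6.2 isolates the small part of a codeword that needs fresh randomness. Section 6.3 moves the rest into a public table.

### 6.1 A Robust Variant of Tardos' Code

Let $t=1/(100n)$ and $\phi_p(x)=(x-p)/\sqrt{p(1-p)}$. For a column $z\in\{0,1\}^n$, write
$$P_p(z)=p^{|z|}(1-p)^{n-|z|},\qquad \Phi_p(z)=\sum_i\phi_p(z_i).$$
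If $p=\sin^2\vartheta$, then $\frac d{d\vartheta}P_p(z)=2P_p(z)\Phi_p(z)$. Choose $\vartheta$ uniformly from the subinterval of $[0,\pi/2]$ on which $p\in[t,1-t]$, and let $J\in[1,\pi/2]$ be its length. Then
$$\mathbb E_p[P_p(z)\Phi_p(z)]=\frac{P_{1-t}(z)-P_t(z)}{2J}\quad\text{for every }z.\tag{1}$$
Both sides depend only on $|z|$, so these are $n+1$ linear conditions. By Carathéodory's theorem, they also hold for some distribution $\pi$ on at most $n+2$ points of $[t,1-t]$.

Each column $j$ independently receives a *type* $\tau_j$:

- With probability $1/10$ it is a *scoring* column, with bias $p_j\sim\pi$.
- Otherwise it is an *anchor*, with a uniform sign $\sigma_j\in\{\pm1\}$. Its bias is $p_j=1-t$ if $\sigma_j=1$, and $p_j=t$ if $\sigma_j=-1$.

There are at most $n+4$ types. Given $\tau$, the rows of the *base codebook* are independent samples from the product distribution $\mathcal D_\tau$ with these biases. Define the score and the threshold by
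$$S_{\tau,c'}(x)=\sum_{j\text{ scoring}}(2c'_j-1)\,\phi_{p_j}(x_j),\qquad R=\frac d{150n}.$$
Call $(\tau,C,c')$ *bad* if $C$ has fewer than $4d/5$ marked columns, or if $c'\in F_{1/5}(C)$ and every row has score less than $R$.

**Lemma 6.1.** *Let $d\ge360000\,n^2\ln(2/\eta)$.*

1. *For all $\tau$ and $c'$, $\Pr_{x\sim\mathcal D_\tau}[S_{\tau,c'}(x)\ge R/2]\le\eta$.*
2. *If $C$ is the base codebook and $c'$ is any randomized function of $C$, then $(\tau,C,c')$ is bad with probability at most $\eta$.*

*Proof.* For item 1, the summands of the score are independent, have mean $0$ and variance $1$, and are bounded by $10\sqrt n$. With $\lambda=1/(600n)$, the probability is at most $e^{\lambda^2d-\lambda R/2}=e^{-d/(360000n^2)}$.

For item 2, let $z_j$ be the $j$th column, $a_j=2c'_j-1$, and $K=1/(9J)\in[1/15,1/9]$. Set $V_j=\Phi_{p_j}(z_j)$ for scoring columns and $V_j=-K\sigma_j$ for anchors. By (1),
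$$\mathbb E\big[V_j\,\mathbf 1[z_j=z]\big]=\left(\frac1{20J}-\frac{9K}{20}\right)\big(P_{1-t}(z)-P_t(z)\big)=0.$$
So, given $C$ and $c'$, the $V_j$ are independent with mean zero. Also $|V_j|\le10n^{3/2}$ and $\mathbb EV_j^2\le n$. With $\lambda=1/(300n^2)$,
$$\mathbb E\,e^{-\lambda\sum_ja_jV_j}\le\mathbb E\prod_j\left(1+\lambda^2\,\mathbb E[V_j^2\mid z_j]\right)\le e^{\lambda^2nd}.$$
Hence $\sum_ja_jV_j\ge-d/150$ except with probability $e^{-d/(90000n^2)}\le\eta/2$.

With probability at least $0.9(1-nt)>0.89$, a given column is an anchor whose entries all take the likelier value. By Hoeffding's inequality, at least $4d/5$ columns are of this kind, except with probability $\eta/2$. These columns are marked. If $c'\in F_{1/5}(C)$, then $a_j=\sigma_j$ on at least $3d/5$ of them, so $\sum_{j\text{ anchor}}a_j\sigma_j\ge d/5$. The scores of the $n$ rows then sum to
$$\sum_ja_jV_j+K\sum_{j\text{ anchor}}a_j\sigma_j\ge-\frac d{150}+\frac d{75}=nR,$$
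so some row has score at least $R$. ∎

### 6.2 Splitting a Codeword

A *source* is a pair $(X,Y)$ of finitely supported random variables with $X\in\{0,1\}$. We think of $Y$ as side information. If $P$ is the joint distribution, define
$$T=\sum_y|P(0,y)-P(1,y)|,\qquad Z=2\sum_y\sqrt{P(0,y)P(1,y)},\qquad\chi=\min\{T,Z\}\le1.$$
Replacing $X$ by an independent uniform bit changes the source by statistical distance $T/2$. The error $e^*$ of the best predictor of $X$ from $Y$ satisfies $2e^*\le Z\le2\sqrt{e^*}$. So a small $\chi$ means that $X$ is either nearly uniform or nearly determined.

Take $b$ independent copies of a source and a bijection $G$ of $\{0,1\}^b$. Let $U=G(X_1,\dots,X_b)$. The $i$th *derived source* is $U_i$ with side information $(Y_1,\dots,Y_b,U_1,\dots,U_{i-1})$. We denote its parameters by $T_i,Z_i,\chi_i$.

**Lemma 6.2.** *For every source, every $b$, and $0<\theta\le1/2$, there is a bijection $G$ such that $\chi_i\le\theta$ for all but $O(\sqrt{b\log(1/\theta)})$ indices $i$.*

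*Proof.* We may assume $\log(1/\theta)\le b$. Let $\zeta=\theta^2/16$, write $\mathbf X,\mathbf Y$ for the two vectors, and let $\imath=-\log P(\mathbf X\mid\mathbf Y)$, with mean $\bar\imath$. This is a sum of $b$ independent nonnegative terms, each of which exceeds $v$ with probability at most $2^{1-v}$.

By Bernstein's inequality, there is a $\Delta=O(\sqrt{b\log(1/\theta)})$, with $\Delta\ge2\log(1/\zeta)$, such that $|\imath-\bar\imath|\le\Delta$ except with probability $\zeta$. Call such outcomes *typical*. For each value of $\mathbf Y$ there are at most $2^{\bar\imath+\Delta}$ typical strings, each of conditional probability at most $2^{-\bar\imath+\Delta}$.

Choose $G$ uniformly at random. The images of two distinct strings share their first $i$ bits with probability at most $2^{-i}$. Let $i_0=\lfloor\bar\imath-2\Delta\rfloor$ and $i_1=\lceil\bar\imath+2\Delta\rceil$. In expectation over $G$, the following hold.

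- If $i_0\ge1$, the leftover hash lemma [ILL89], applied to the typical strings, puts $(\mathbf Y,U_{\le i_0})$ within distance $\zeta+2^{-\Delta/2}\le2\zeta$ of $(\mathbf Y,\text{uniform})$.
- If $i_1<b$, then $\mathbf X$ is the unique typical string consistent with $(\mathbf Y,U_{\le i_1})$, except with probability $\zeta+2^{-\Delta}\le2\zeta$.

Fix $G$ for which the two errors sum to at most $4\zeta$. Then $T_i\le16\zeta\le\theta$ for $i\le i_0$, and $Z_i\le4\sqrt\zeta=\theta$ for $i>i_1$. At most $4\Delta+2$ indices remain. ∎

The next lemma is needed only for the efficient construction.

**Lemma 6.3.** *Fix $\gamma\in(0,1)$. For every source and every power of two $d$, there is a bijection $G$ of $\{0,1\}^d$ with $\sum_i\chi_i^\gamma=O_\gamma(d^{1/2+\gamma})$. Moreover, $G^{-1}$ and the probabilities $\Pr[U_i=1\mid\mathbf Y,U_{<i}]$ are computed by circuits of size polynomial in $d$ and the description length of the source.*

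*Proof.* Let $b$ be a sufficiently large power of two, depending only on $\gamma$. We claim that every source has a bijection on $b'\in\{2,b\}$ bits with
$$\sum_{i\le b'}\chi_i^\gamma\le(b')^{1/2+\gamma}\chi^\gamma.\tag{2}$$

If $\chi^\gamma>0.4$, apply Lemma 6.2 with $\theta=b^{-1/\gamma}$. The sum is $O_\gamma(\sqrt{b\log b})$, which is at most $0.4\,b^{1/2+\gamma}$.

If $\chi^\gamma\le0.4$, use Arıkan's map $(X_1,X_2)\mapsto(X_1\oplus X_2,X_2)$. Expanding the definitions gives the standard relations $T_1=T^2$, $T_2\le2T$, $Z_1\le2Z$, and $Z_2=Z^2$. So one of $\chi_1,\chi_2$ is at most $\chi^2$ and the other is at most $2\chi$. Now (2) follows from $0.4+2^\gamma\le2^{1/2+\gamma}$.

Define $G$ recursively. If $d\le b$, use the identity. Otherwise, split the input into blocks of size $b'$ and apply the bijection from (2) to each block. For each $i\le b'$, the $i$th outputs of the blocks are $d/b'$ independent copies of the $i$th derived source. Transform these recursively, and concatenate the results in order of $i$.

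The recursive maps are bijections, so conditioning on their earlier outputs is the same as conditioning on the earlier outputs of every block. Induction using (2) therefore gives $\sum_{i\le d}\chi_i^\gamma\le b\,d^{1/2+\gamma}\chi^\gamma$.

There are at most $d$ constant-size bijections to hardwire. The conditional probabilities are computed along the same recursion, by summing over the at most $2^b$ values of each block. Before normalization, each number is a sum of at most $2^d$ products of at most $d$ source probabilities. Exact arithmetic thus takes polynomial time. ∎

### 6.3 Putting Together the Code

*Proof of Theorem 2.2.* Let $\eta=\xi/(6n)$, let $d$ be the least power of two allowed by Lemma 6.1, and let $\theta=\eta/d$. For a row $x\sim\mathcal D_\tau$, the pairs $(x_j,\tau_j)$ are $d$ independent copies of a source. Take $G$ from Lemma 6.2 with $b=d$.

Call an index $i$ *public* if $T_i\le\theta$. Among the other indices, call $i$ *determined* if $Z_i\le\theta$, and *secret* otherwise. The number of secret indices is $s=O(n\log(n/\xi))$. Let $h(x)$ be the restriction of $G(x)$ to the public indices. The function $h$ does not take $\tau$ as an input.

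> **$\mathit{Samp}(\tau,\omega)$.** Choose $u_1,\dots,u_d$ in order. Copy the public bits from $\omega$. Set each determined bit to its likelier value given $(\tau,u_{<i})$. Draw each secret bit from its conditional distribution given $(\tau,u_{<i})$. Output $G^{-1}(u)$.

We always have $h(\mathit{Samp}(\tau,\omega))=\omega$. For uniform $\omega$, let $\eta_\tau$ be the statistical distance between $\mathit{Samp}(\tau,\omega)$ and $\mathcal D_\tau$. Couple the two distributions one bit of $u$ at a time. On average over $\tau$, the first disagreement occurs at a given public or determined index with probability at most $\theta/2$, and never at a secret index. Hence
$$\mathbb E_\tau[\eta_\tau]\le\eta.\tag{3}$$

Let $M$ be the least power of two that is at least $d/\eta^2$. The code is specified by a public table $\Omega=(\omega_1,\dots,\omega_M)$.

> **$\mathit{Gen}$.** Draw $\tau$. For each user $i$ independently, choose $k_i\in[M]$ uniformly and set $c_i=\mathit{Samp}(\tau,\omega_{k_i})$.
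>
> **$\mathit{Trace}(c')$.** Compute each score $S_{\tau,c'}(c_i)$ to within $R/4$. Accuse the first user whose computed score is at least $3R/4$. If there is none, output $\bot$.

We analyze a uniformly random table and then fix a good one.

**Claim 6.4.** *Let $e_1(\Omega)$ be the maximum, over all strategies for computing $c'$ from $C$, of the probability that $(\tau,C,c')$ is bad. Then $\mathbb E[e_1(\Omega)]\le(n+2)\eta$.*

*Proof.* Except with probability $n^2/M\le\eta$, the indices $k_i$ are distinct. Conditioned on this, we can generate $(\tau,C,\Omega)$ in a different order. First draw $\tau$, and draw the rows using $\mathit{Samp}$ with fresh uniform strings. Then put $h(c_1),\dots,h(c_n)$ at random distinct positions of the table, and fill the other positions uniformly.

By (3), replacing these rows by the base codebook changes the distribution by at most $n\eta$. In the resulting experiment, $\Omega$ is a randomized function of $C$ alone. So running the best strategy for $\Omega$ on $C$ is also a randomized function of $C$, and Lemma 6.1(2) applies. ∎

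**Claim 6.5.** *Let*
$$e_2(\Omega)=\mathbb E_\tau\max_{c'}\frac1M\sum_{k=1}^M\Pr\big[S_{\tau,c'}(\mathit{Samp}(\tau,\omega_k))\ge R/2\big].$$
*Then $\mathbb E[e_2(\Omega)]\le3\eta$.*

*Proof.* For fixed $\tau$ and $c'$, the $M$ summands are independent variables in $[0,1]$. By Lemma 6.1(1), their mean is at most $\eta+\eta_\tau$. The maximal inequality for $2^d$ subgaussian variables bounds the expected maximum over $c'$ by
$$\eta+\eta_\tau+\sqrt{d\ln2/(2M)}\le2\eta+\eta_\tau.$$
Average over $\tau$ and use (3). ∎

Fix a table with $e_1+ne_2\le(4n+2)\eta$. Since $F_{1/5}(C_S)\subseteq F_{1/5}(C)$, the quantity $e_1$ bounds the completeness error for every coalition. It also bounds the probability of having too few marked columns. Given $\tau$, an innocent user's row is independent of the pirates' word. So the soundness error is at most $ne_2$.

It remains to count key bits. Once the table is fixed, the pair $(\tau,C)$ takes at most $N=(n+4)^d(M2^s)^n$ values. Any distribution on $N$ values is within distance $\eta$ of a function of $\lceil\log(N/\eta)\rceil$ uniform bits. We take these bits as the key. The total error is at most $(4n+3)\eta\le\xi$, and the key length is
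$$d\log(n+4)+n(s+\log M)+O(\log(1/\eta))=O(d\log n).$$

For the efficient version, first round the biases used for sampling, and the probabilities of the types, to $O(\log n)$ bits. This changes each probability in Lemma 6.1 by at most $\eta$. Take $G$ from Lemma 6.3. Since $1/\theta=\mathrm{poly}(n)$, the number of secret indices is now
$$s\le\theta^{-\gamma}\sum_i\chi_i^\gamma=O\big(n^{1+O_a(\gamma)}\big).$$
Spend $O(\log n)$ key bits on each type, table index, and secret bit, with total rounding error at most $\eta$. The key then has $O((d+ns)\log n)=O(n^{2+\epsilon})$ bits, if $\gamma$ is small enough.

The table has polynomial size and is hardwired, along with approximations to the values $\phi_p(0)$ and $\phi_p(1)$. All errors remain $O(n\eta)$, so decreasing $\eta$ by a constant factor gives security $\xi$. ∎

We leave open whether the factor $\log n$ between Theorems 2.2 and 3.6 can be removed.
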